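\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\eop}{\hspace*{2mm}\rule{3mm}{3mm}}

\begin{document}
\begin{center}
{\LARGE\sc A short proof that the maximal spacing test is consistent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
Henze proved that the maximal spacing test for uniformity on a bounded subset of $\RR^d$ is consistent if, on some ball, the underlying density stays below the uniform density by a fixed amount. We obtain this theorem from a one-step inequality for the reciprocal of a volume. The argument needs no limit theorem, coupling, packing, Poissonization or variance calculation. It also bounds the error of the second kind, and it extends to every non-uniform distribution.

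\vspace*{3mm}
\noindent{\it Keywords.} Maximal spacing; testing for uniformity; consistency; vacancy

\noindent 2020 AMS classification: 62H15, 62G20, 60D05.
}

\section{Introduction and main result}
A large gap in a sample is evidence against uniformity. On the unit interval, this idea was turned into a test by Weiss \cite{Weiss}, and the multivariate test considered here is due to Berrendero, Cuevas and Pateiro-L\'opez \cite{BCP}. Write $|\cdot|$ for Lebesgue measure on $\RR^d$, $d\ge1$. Fix a bounded set $K$ with $|K|=1$ and $|\partial K|=0$, and a bounded convex set $A$ with $|A|=1$. For i.i.d.\ random points $X_1,X_2,\ldots$ in $K$, the volume of the largest gap of shape $A$ is
\[
V_n=\sup\big\{r^d:\ r\ge 0,\ x+rA\subset K\setminus\{X_1,\ldots,X_n\}\textrm{ for some }x\in\RR^d\big\}.
\]
The test rejects uniformity if $V_n$ exceeds
\[
c_{n,\alpha}=\frac{\log n+(d-1)\log\log n+\beta+g_{1-\alpha}}{n}.
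\]
Here $0<\alpha<1$, $g_{1-\alpha}=-\log(-\log(1-\alpha))$, and $\beta$ is a constant determined by $A$. Janson's Gumbel limit theorem \cite{Janson} shows that the asymptotic level is $\alpha$. We shall use nothing about these critical values except that $nc_{n,\alpha}/\log n\to1$.

Henze \cite{Henze} pointed out a heuristic step in the consistency proof of \cite{BCP} and gave a different proof. He couples the sample, by acceptance and rejection, with a uniform sample of random size, computes the mean and variance of that size, and applies a version of Janson's theorem for random sample sizes. For H\"older continuous densities that are bounded away from zero, Janson's theorem itself has been generalized in \cite{ACF}.

A more elementary route is familiar from work on random coverings, see \cite{RS}, \cite[Section 6]{Penrose} and \cite[Lemma 4.2]{PenYang}. One packs many disjoint small sets into the region of interest, bounds from below the probability that a given one is empty, and then controls the dependence between these events by second moments or by Poissonization. A variant works with the \emph{vacancy}, i.e., the volume of the set of positions at which a test set is empty, and estimates its variance. See \cite{Hall}, and see \cite[Section 2.4]{PerYang} for a recursive estimate of this kind.

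The aim of this note is to show that neither a packing nor an analysis of dependence is needed. We also use the vacancy, but we follow its \emph{reciprocal} as the points are added one at a time. The only probability to be estimated is that of a single point falling into a single set. In this way we prove the main result of \cite{Henze}, which reads as follows.

\begin{thm}\label{main}
Let $X_1$ have a Lebesgue density $f$ satisfying $f\le1-\varepsilon$ on a ball $S\subset K$, where $\varepsilon>0$. Then
\[
\lim_{n\to\infty}\PP(V_n>c_{n,\alpha})=1.
\]
\end{thm}

\section{Proof of Theorem \ref{main}}
We may take $A$ to be open, and hence Borel. Indeed, the interior of $A$ contains a translate of $tA$ for each $t\in(0,1)$, so it has volume one and yields the same $V_n$.

\begin{prop}\label{bound}
Let $v>0$, $p\ge0$ and $C=v^{1/d}A$. If $B$ is a Borel set such that $x+C\subset K$ and $\PP(X_1\in x+C)\le p$ for each $x\in B$, then
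\[
\PP(V_n<v)\le\frac{v\,(1+p)^n}{|B|+v},\qquad n\ge1.
\]
\end{prop}

\noindent{\sc Proof} of Proposition \ref{bound}.
Let $B_k=\{x\in B: X_1,\ldots,X_k\notin x+C\}$ and $U_k=|B_k|$, so that $U_0=|B|$. The point $X_{k+1}$ removes the volume
\[
D_k=U_k-U_{k+1}=\int_{B_k}{\bf 1}\{X_{k+1}\in x+C\}\,{\rm d}x .
\]
From $|X_{k+1}-C|=v$ and from Fubini's theorem, respectively, we get
\begin{equation}\label{two}
D_k\le v,\qquad \BE[D_k\,|\,X_1,\ldots,X_k]\le p\,U_k .
\end{equation}
The first inequality says that $U_{k+1}+v\ge U_k$. Hence, if $U_k>0$,
\[
\frac{U_k+v}{U_{k+1}+v}=1+\frac{D_k}{U_{k+1}+v}\le1+\frac{D_k}{U_k},
\]
and the second inequality gives
\begin{equation}\label{step}
\BE\Big[\frac{1}{U_{k+1}+v}\,\Big|\,X_1,\ldots,X_k\Big]\le\frac{1+p}{U_k+v}.
\end{equation}
This also holds if $U_k=0$, because then $U_{k+1}=0$. If $V_n<v$, the set $B_n$ is empty, so $U_n=0$. Applying (\ref{step}) $n$ times, we conclude that
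\[
\PP(V_n<v)\le\BE\Big[\frac{v}{U_n+v}\Big]\le\frac{v\,(1+p)^n}{|B|+v}.\eop
\]

\vspace*{2mm}
\noindent{\sc Proof} of Theorem \ref{main}.
Let $B$ be the ball concentric with $S$ and of half its radius, and put $v_n=(1+\varepsilon)(\log n)/n$. For large $n$ we have $v_n>c_{n,\alpha}$ and, since $A$ is bounded, $B+v_n^{1/d}A\subset S$. Proposition \ref{bound} then applies with $v=v_n$ and $p=(1-\varepsilon)v_n$. As $(1+p)^n\le e^{np}=n^{1-\varepsilon^2}$, it yields
\begin{equation}\label{final}
\PP(V_n\le c_{n,\alpha})\le\PP(V_n<v_n)\le\frac{(1+\varepsilon)\log n}{|B|\,n^{\varepsilon^2}}\longrightarrow0.\eop
\end{equation}

\section{Concluding remarks}
\begin{enumerate}
\item[1)] Conditions such as (\ref{two}), namely bounded steps and a mean decrease at most proportional to the current value, are standard in drift analysis. There they give lower bounds for expected hitting times, for instance in the coupon collector's problem, see \cite[Theorems 5.11 and 5.12]{Koetzing}. The choice of the reciprocal also has a classical counterpart: if $N_t$ counts the survivors at time $t$ among finitely many independent exponential lifetimes of rate $p$, then $e^{-pt}/(N_t+1)$ is a supermartingale. We are not aware of an earlier application of this device to the vacancy or to spacings.

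\item[2)] A better rate than (\ref{final}) results if we take $p=(1-\varepsilon)v$ and let $v$ decrease to $c_{n,\alpha}$. For large $n$, this gives
\[
\PP(V_n\le c_{n,\alpha})\le\frac{c_{n,\alpha}}{|B|}\,e^{(1-\varepsilon)nc_{n,\alpha}}=O\big(n^{-\varepsilon}(\log n)^d\big).
\]

\item[3)] Since $B$ need not be a ball in Proposition \ref{bound}, the test is consistent against \emph{every} non-uniform distribution $\mu$ on $K$. Let $f$ be the density of the absolutely continuous part of $\mu$. If $f\ge1$ almost everywhere on $K$, then $\mu$ is uniform, because $|K|=1$. So, for some $\varepsilon\in(0,1)$, the set $E$ of interior points of $K$ at which $f<1-\varepsilon$ has positive measure. Lebesgue's differentiation theorem for measures \cite[Theorem 3.22]{Folland} states, for the sets $x+rA$, that $\mu(x+rA)/r^d\to f(x)$ as $r\downarrow0$ for Lebesgue-almost every $x$. With $v_n$ as above and $C_n=v_n^{1/d}A$, almost every point of $E$ therefore belongs, for all large $n$, to the Borel set
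\[
B^{(n)}=\big\{x:\ x+\overline{C_n}\subset{\rm int}\,K,\ \mu(x+C_n)\le(1-\varepsilon)v_n\big\}.
\]
Fatou's lemma gives $\liminf_{n}|B^{(n)}|\ge|E|>0$, and (\ref{final}) holds with $B^{(n)}$ in place of $B$.

\item[4)] The assumption that the points are i.i.d.\ enters only through the second inequality of (\ref{two}). Theorem \ref{main} thus remains true for dependent observations, provided that each $X_{k+1}$ has a conditional density given $X_1,\ldots,X_k$ which is at most $1-\varepsilon$ on $S$.

\item[5)] As in \cite{Henze}, one may consider gaps that are geodesic balls $b(x,r)$ in a compact Riemannian manifold of volume one without boundary. Since $y\in b(x,r)$ if and only if $x\in b(y,r)$, the inequalities (\ref{two}) hold for small $r$ with $b(x,r)$ in place of $x+C$, where $v=\sup_y|b(y,r)|$, $p=(1-\varepsilon)v$, and $|\cdot|$ is the Riemannian volume. Choose $r=r_n$ so that a Euclidean ball of this radius has volume $v_n$. Then $|b(y,r_n)|/v_n\to1$ uniformly in $y$. Hence an empty ball of volume larger than $c_{n,\alpha}$ exists with probability at least $1-n^{-\varepsilon^2+o(1)}$.
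\end{enumerate}

\end{document}
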